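\documentclass[11pt]{article}
\usepackage[includeheadfoot,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\eps{\varepsilon}
\def\trn{{\mathsf T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sin}{S_{\mathsf{in}}}
\newcommand{\Sout}{S_{\mathsf{out}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Leaving $k$ Points Out\\ in the Analysis of Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hard-margin support vector machine obeys a leave-one-out bound of order $1/n$ on every separable data set. This paper asks for the corresponding statement about minimum-norm interpolation in a Hilbert space. For data sets of $n+k$ points whose inputs and interpolant have norm at most one, we determine the largest possible leave-$k$-out error, including its leading constant. Asymptotically, it is $1/4$ when $k=1$, it is $t/(4k)$ when $n^{1-1/t}\ll k\ll n^{1-1/(t+1)}$ for an integer $t$, and it is $\log n/(4k\log(1+n/k))$ when $k\ge n^{1-o(1)}$. Independent sampling corresponds to $k=\infty$, where the worst-case risk is $(\frac14+o(1))\log n/n$. No interpolating linear predictor does better, although ridge regression achieves $1/(n+1)$ on the same noiseless data, and we find the exact leading cost of guaranteeing any partial fit. Finally, we show that the only constraint on the limiting shape of the learning curve of interpolation is a bound on the area under it.
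\end{abstract}

\section{Introduction}

Many generalization bounds are expected values of inequalities that hold for every data set. \citet{RR26} develop this point of view and illustrate it with two classical algorithms. Suppose that the inputs and the target have norm at most one. For the hard-margin support vector machine, their Theorem~5 bounds the leave-one-out error of an arbitrary data set, and the rate $1/n$ for independent samples follows by taking expectations. For minimum-norm interpolation, their Theorem~1 bounds the error on a single split of the data by a dissimilarity $D^2(\Sin,\Sout)$ between the two parts. The statistical consequence has a different form: their Corollary~1 gives risk at most $1/n$ for \emph{some} sample size $m\le n$, and the minimum over $m$ is presented as a convenience that shortens the proof. This difference suggests a question. What deterministic inequality does interpolation satisfy at a \emph{given} sample size, and how many points must be held out before it becomes useful?

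In this paper, we answer this question. Let $V(n,k)$ be the largest value, over all data sets of $n+k$ points, of the mean squared error obtained by interpolating $n$ points, evaluating on the other $k$, and averaging over all splits. We prove that, as $n\to\infty$,
\begin{align}\label{eq:summary}
V(n,k)\;\sim\;\frac1{4k}\times
\begin{cases}
1, & 1\le k\ll n^{1/2},\\[2pt]
t, & n^{1-1/t}\ll k\ll n^{1-1/(t+1)},\quad t=2,3,\dots,\\[4pt]
\dfrac{\log n}{\log(1+n/k)}, & k\ge n^{1-o(1)}.
\end{cases}
\end{align}
Thus interpolation has no vanishing leave-one-out bound, and $kV(n,k)$ climbs a staircase as $k$ grows. In each regime, the largest average value of $D^2(\Sin,\Sout)$ is asymptotic to $4V(n,k)$. The only cases in which we do not determine the constant are the edges of the steps, $k\asymp n^{1-1/t}$ with $t\ge2$, where we confine it between the values on the two adjacent steps.

The case $k=\infty$ describes independent samples. The worst-case risk of interpolation is $(\frac14+o(1))\log n/n$, so the minimum over $m$ cannot be removed. The logarithm is the price of fitting the data: among algorithms that always reduce the in-sample root mean squared error to at most $\gamma<1$ times that of the zero model, the best worst-case risk is asymptotic to $(1-\gamma)^2\log n/(4n)$. We also prove a converse to the telescoping argument behind the minimum over $m$, which is due to \citet{LR23}. That argument bounds the area under the learning curve by one. We show that every nonnegative continuous function of area at most one is a scaling limit of learning curves.

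Upper bounds for independent samples are well known up to constants. The optimistic rates of \citet{SST10} give $O(\log^3 n/n)$ for all interpolants of bounded norm. Matrix concentration, as used for the Nystr\"om method by \citet{Bach13} and \citet{RCR15}, gives $O(\log n/n)$. For Gaussian inputs no logarithm is needed \citep{KZSS21}. The familiar coupon collector example shows that $D^2$ can be of order $\log n/n$, but $D^2$ measures the error on a target chosen after the sample has been seen. On that example, every fixed target is learned at the rate $1/n$. We have not found in the literature a matching lower bound for a fixed target, the constant $1/4$, or the dependence on $k$ in \eqref{eq:summary}. The situation differs from that of the support vector machine, for which \citet{HK26} use a deterministic count of deletions to obtain a high-probability bound with no $\log n$ factor.

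The closest precedent for our results on the price of fitting is the work of \citet{RS26}, who give a stylized model with clean data in which a linear predictor must misfit the training set in order to generalize. \citet{HLZ26} study the interplay of interpolation and aggregation for general function classes under a thresholded loss. Our results give sharp minimax constants for the square loss on a Hilbert ball. Learning curves are known to be non-monotone in general \citep{LVM19}, and \citet{CMBK21} prescribe the pattern of ascents and descents of the risk as the number of features grows. We characterize the limiting values of the risk as the number of samples grows, with no label noise.

Section~\ref{sec:upper} derives a leave-$k$-out inequality from Lieb's concavity theorem. Section~\ref{sec:lower} constructs the extremal data sets and proves the last case of \eqref{eq:summary}. Section~\ref{sec:small} proves the staircase. Section~\ref{sec:fit} treats arbitrary algorithms, and Section~\ref{sec:curves} treats learning curves.

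\section{The basic setup}\label{sec:setup}

Let $\cF$ be a separable, infinite-dimensional real Hilbert space. A data set is a finite list $S=((u_i,y_i))_{i=1}^N$ of points of $\cF\times\Reals$, and a model $h\in\cF$ is evaluated by
\begin{align*}
L(S,h):=\frac1N\sum_{i=1}^N(y_i-\ip{u_i}{h})^2.
\end{align*}
Repeated points are allowed, although nothing depends on this (see Remark~\ref{rem:distinct}). We write $\hat f_S$ for the solution of $L(S,h)=0$ of least norm. We call $S$ \emph{normalized} if $\hat f_S$ exists, $\|\hat f_S\|\le1$, and $\|u_i\|\le1$ for all $i$. For other data sets that can be interpolated, our bounds on $L$ should be multiplied by $R^2\|\hat f_S\|^2$ and our bounds on $D^2$ by $R^2$, where $R=\max_i\|u_i\|$. Logarithms are natural, and the norm of a matrix is its operator norm.

\paragraph{Splits.} Let $N=n+k$ with $n,k\ge1$. A set $J\subset\{1,\dots,N\}$ of size $k$ splits $S$ into the out-sample $\Sout$, indexed by $J$, and the in-sample $\Sin$, indexed by its complement. The dissimilarity of \citet{RR26}, which goes back to \citet{GW59}, is given by
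\begin{align*}
D^2(\Sin,\Sout):=\frac1k\sup\Big\{\sum_{i\in J}\ip{u_i}{g}^2:\ \|g\|\le1,\ \ip{u_i}{g}=0\text{ for all }i\notin J\Big\}.
\end{align*}
When $S$ is fixed, we work in the finite-dimensional span of its inputs. Put $f:=\hat f_S$ and $\Sigma:=\sum_{i}u_i\otimes u_i$. For a set $J$ of any size, let $Q_J$ be the orthogonal projection onto $\{u_i:i\notin J\}^\perp$. Then $\hat f_{\Sin}=f-Q_Jf$, and therefore
\begin{align}\label{eq:operator}
kL(\Sout,\hat f_{\Sin})=\ip{Q_Jf}{\Sigma Q_Jf},\qquad kD^2(\Sin,\Sout)=\|Q_J\Sigma Q_J\|.
\end{align}
In particular, $L(\Sout,\hat f_{\Sin})\le D^2(\Sin,\Sout)$ for normalized data. The quantity $kD^2$ is also the operator-norm error of the Nystr\"om approximation of the Gram matrix of $S$ from its in-sample columns.

\paragraph{Worst cases.} We write $\avg$ for the arithmetic mean over the $\binom Nk$ splits. The leave-$k$-out error of an algorithm $\cA$ is $\CV_k(\cA,S):=\avg L(\Sout,\cA(\Sin))$, and we omit $\cA$ when it is minimum-norm interpolation. Our objects of study are
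\begin{align*}
V(n,k):=\sup_S\CV_k(S),\qquad W(n,k):=\sup_S\,\avg D^2(\Sin,\Sout),
\end{align*}
where $S$ ranges over normalized data sets of $n+k$ points.

A distribution $\mu$ on $\cF\times\Reals$ is \emph{normalized} if there is an $f_\star$ with $\|f_\star\|\le1$ such that $\|u\|\le1$ and $y=\ip{u}{f_\star}$ almost surely. Let $S_n$ consist of $n$ independent draws from $\mu$. We put $L_\mu(h):=\Ex(y-\ip uh)^2$ and $r_n(\mu):=\Ex L_\mu(\hat f_{S_n})$, with $\hat f_{S_0}=0$.

\paragraph{A benchmark.} The following standard calculation (cf.\ \citealp{Zhang03}) shows what is possible without interpolating. Let $\cA_{\rm ridge}(S)$ minimize $\sum_i(y_i-\ip{u_i}h)^2+\|h\|^2$. On a normalized data set, its squared in-sample residuals sum to $\ip{f}{\Sigma(I+\Sigma)^{-2}f}\le1/4$. By the Sherman--Morrison formula, deleting the $i$th point multiplies the $i$th residual by $1+\ip{u_i}{(I+\Sigma-u_i\otimes u_i)^{-1}u_i}\le2$. The squared leave-one-out residuals thus sum to at most $1$. Since $\CV_k$ is the mean of $\CV_1$ over the sublists of $n+1$ points,
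\begin{align}\label{eq:ridge}
\CV_k(\cA_{\rm ridge},S)\le\frac1{n+1}\qquad\text{for every }k.
\end{align}

\paragraph{Binomial weights.} Throughout the paper,
\begin{align*}
p:=\frac kN,\qquad \theta:=\log\frac1p=\log\Big(1+\frac nk\Big).
\end{align*}
We write $\Ex_p$ for the mean over all subsets $J$ with weights $p^{|J|}(1-p)^{N-|J|}$. This is a finite sum and involves no assumption on the data. If $\Phi(J)\ge0$ is nondecreasing under inclusion, then
\begin{align}\label{eq:binomial}
\avg\Phi(J)\le2\,\Ex_p\Phi(J).
\end{align}
Indeed, the mean of $\Phi$ over sets of size $j$ is nondecreasing in $j$. The sets of size at least $k$ have total weight at least $1/2$, because an integer mean of a binomial distribution is also a median \citep{JS68}.

\section{A variational principle for the leave-$k$-out error}\label{sec:upper}

By \eqref{eq:operator}, the dissimilarity is the maximum of a quadratic form over the unit ball of $\ran Q_J$. The error of interpolation is the value of the same form at $g=Q_Jf$, which satisfies the additional equation $\ip gf=\|g\|^2$. To use this equation, we perturb the form by a multiple of $\ip gf^2$.

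We need the concavity theorem of \citet{Lieb73}: for every symmetric matrix $X$, the map $A\mapsto\tr\exp(X+\log A)$ is concave on positive definite matrices.

\begin{lemma}\label{lem:trace}
Let $S$ be a normalized data set of $n+k$ points, let $b\ge0$, and put
\begin{align*}
H:=\theta\Sigma+b\,f\otimes f,\qquad \Lambda_J:=\|Q_JHQ_J\|.
\end{align*}
Then $\avg e^{\Lambda_J}\le2(n+e^b)$.
\end{lemma}

\begin{proof}
Let $d$ be the dimension of the span of the inputs. Let $P_i$ be the orthogonal projection onto the span of $u_i$, so that $u_i\otimes u_i\preceq P_i$. For $\beta>0$, put $\theta_\beta:=-\log(p+(1-p)e^{-\beta})$. Then $pI+(1-p)e^{-\beta P_i}=e^{-\theta_\beta P_i}$, and Lieb's theorem gives
\begin{align*}
p\tr e^{X}+(1-p)\tr e^{X-\beta P_i}\le\tr e^{X-\theta_\beta P_i}
\end{align*}
for every symmetric $X$. Applying this once for each $i$, we obtain
\begin{align}\label{eq:lieb}
\Ex_p\tr\exp\Big(H-\beta\sum_{i\notin J}P_i\Big)\le\tr\exp\Big(H-\theta_\beta\sum_{i=1}^NP_i\Big).
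\end{align}

To bound the left-hand side from below, choose an orthonormal basis $(g_j)$ of $\ran Q_J$ consisting of eigenvectors of $Q_JHQ_J$. It has at least $d-(N-|J|)$ elements, and $P_ig_j=0$ for $i\notin J$. By Jensen's inequality, $\ip{g_j}{e^Xg_j}\ge e^{\ip{g_j}{Xg_j}}$ for symmetric $X$. Since $H\succeq0$, it follows that
\begin{align*}
\tr\exp\Big(H-\beta\sum_{i\notin J}P_i\Big)\ge\sum_je^{\ip{g_j}{Hg_j}}\ge e^{\Lambda_J}-1+d-(N-|J|).
\end{align*}
As $\beta\to\infty$, the right-hand side of \eqref{eq:lieb} tends to $\tr\exp(H-\theta\sum_iP_i)$. This is at most $d-1+e^b$, because $H-\theta\sum_iP_i\preceq b\,f\otimes f$. Using $\Ex_p(N-|J|)=n$, we conclude that $\Ex_pe^{\Lambda_J}\le n+e^b$. Finally, $\ran Q_J$ grows with $J$, so $\Lambda_J$ is nondecreasing and \eqref{eq:binomial} applies.
\end{proof}

\noindent Inequality \eqref{eq:lieb} is an instance of the matrix Laplace transform method of \citet{AW02}, in the form given to it by \citet{Tropp12}. The cancellation of $d$ is in the spirit of the intrinsic dimension bounds of \citet{Minsker17}. The limit $\beta\to\infty$ and the rank-one term are what produce sharp constants in the next result.

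\begin{theorem}\label{thm:upper}
Every normalized data set of $n+k$ points satisfies
\begin{align*}
\avg D^2(\Sin,\Sout)\le\frac{\log(2n+2)}{k\log(1+n/k)},\qquad
\CV_k(S)\le\frac{\frac14\log n+\log5}{k\log(1+n/k)}.
\end{align*}
Moreover, for each $\delta\in(0,1)$, all but a fraction at most $\delta$ of the splits satisfy
\begin{align}\label{eq:tail}
L(\Sout,\hat f_{\Sin})\le\frac{\frac14\log n+\log(4/\delta)}{k\log(1+n/k)}.
\end{align}
\end{theorem}

\begin{proof}
For $b=0$ we have $\Lambda_J=\theta kD^2$, so the first bound follows from Lemma~\ref{lem:trace} and Jensen's inequality.

Now take $b=\log n$, so that $\avg e^{\Lambda_J-b}\le4$. Let $g:=Q_Jf$ and $x:=\|g\|^2=\ip gf\in[0,1]$. By \eqref{eq:operator}, the inequality $\ip g{Hg}\le\Lambda_J\|g\|^2$ reads $\theta kL(\Sout,\hat f_{\Sin})+bx^2\le\Lambda_Jx$. Hence
\begin{align*}
\theta kL(\Sout,\hat f_{\Sin})\le bx(1-x)+(\Lambda_J-b)x\le\frac b4+(\Lambda_J-b)_+.
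\end{align*}
Jensen's inequality gives $\avg(\Lambda_J-b)_+\le\avg\log(1+e^{\Lambda_J-b})\le\log5$. Markov's inequality shows that $\Lambda_J-b>\log(4/\delta)$ for at most a fraction $\delta$ of the splits.
\end{proof}

\paragraph{Independent samples.} Since $k\log(1+n/k)\to n$ as $k\to\infty$, we obtain a statistical bound at every sample size.

\begin{corollary}\label{cor:upper}
For every normalized $\mu$ and every $n\ge1$,
\begin{align*}
r_n(\mu)\le\frac{\frac14\log n+\log5}{n}.
\end{align*}
With probability at least $1-\delta$, we have $L_\mu(\hat f_{S_n})\le(\frac14\log n+\log(4/\delta))/n$.
\end{corollary}

\begin{proof}
Take an infinite sequence of independent draws. Let $\Sin$ consist of the first $n$ and $\Sout$ of the next $k$. The data set $S_{n+k}$ is almost surely normalized, and all of its splits have the same distribution. Thus $r_n(\mu)=\Ex\,\CV_k(S_{n+k})$, and \eqref{eq:tail} fails with probability at most $\delta$. Now let $k\to\infty$. The first claim is immediate. The second follows from Fatou's lemma, since $L(\Sout,\hat f_{S_n})\to L_\mu(\hat f_{S_n})$ almost surely.
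\end{proof}

\section{Lower bounds from a nearly flat simplex}\label{sec:lower}

The proof of Theorem~\ref{thm:upper} indicates what an extremal data set must do: a typical split must leave half of the squared norm of $f$ undetermined. We achieve this with a regular simplex displaced slightly from the origin in the direction of $f$. Its labels are tiny, and nearly all of its vertices are needed to recover $f$.

For an integer $M\ge1$ and a real number $\nu>0$, put $c:=\sqrt{\nu/(M+\nu)}$. In $\Reals^M\subset\cF$, with standard basis $e_1,\dots,e_M$ and $\mathbf 1=\sum_je_j$, define
\begin{align*}
a_j:=e_j-\frac{1-c}M\mathbf 1,\qquad f:=\frac{\mathbf 1}{\sqrt M},\qquad y:=\frac c{\sqrt M}.
\end{align*}
Then $\|f\|=1$, $\ip{a_j}f=y$, and
\begin{align}\label{eq:gram}
\ip{a_j}{a_l}=\ip{e_j}{e_l}-\frac1{M+\nu}.
\end{align}
We call the points $(a_j,y)$ the \emph{vertices of the $(M,\nu)$-simplex}. Any list of vertices and copies of $(0,0)$ is normalized. A vertex is \emph{seen} if it occurs in the in-sample. The errors will be expressed through the function
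\begin{align}\label{eq:phi}
\phi(s):=\frac s{(1+s)^2}=\frac14-\frac{(s-1)^2}{4(1+s)^2}\ge\frac{1-(s-1)^2}4,\qquad s\ge0.
\end{align}

\begin{lemma}\label{lem:simplex}
Suppose that exactly $z$ vertices are unseen, and let $P$ be the orthogonal projection onto the span of the seen $a_j$. For every $h\in\cF$,
\begin{align*}
\sum_{l\ {\rm unseen}}(y-\ip{a_l}{Ph})^2=\Big(1+\frac\nu M\Big)\,\phi\Big(\frac z\nu\Big)\,(1+\xi)^2,\qquad
\xi:=\frac{\sum_{j\ {\rm seen}}(\ip{a_j}h-y)}{(M+\nu)y}.
\end{align*}
For the minimum-norm interpolant of the seen vertices, $Ph=h$ and $\xi=0$.
\end{lemma}

\begin{proof}
Let $a$ be the sum of the seen $a_j$, and let $l$ be unseen. For each seen $j$, Eq.~\eqref{eq:gram} gives $\ip a{a_j}=(\nu+z)/(M+\nu)$ and $\ip{a_l}{a_j}=-1/(M+\nu)$. Hence $Pa_l=-a/(\nu+z)$, and
\begin{align*}
y-\ip{a_l}{Ph}=y+\frac{(M-z)y+(M+\nu)y\xi}{\nu+z}=\frac{(M+\nu)y}{\nu+z}(1+\xi).
\end{align*}
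Square this, multiply by $z$, and use $(M+\nu)^2y^2=(1+\nu/M)\nu$.
\end{proof}

We now repeat each vertex $t$ times and tune $\nu$ to the typical number of unseen vertices.

\begin{lemma}\label{lem:lower}
For all $n$ and $k$, we have $kV(n,k)\ge1/4$ and $kW(n,k)\ge1$. For every integer $1\le t\le k$,
\begin{align*}
kV(n,k)\ge\frac t4\Big(1-\frac1\nu\Big),\qquad kW(n,k)\ge t\Big(1-\frac1\nu\Big),\qquad\text{where }\ \nu:=\Big\lfloor\frac Nt\Big\rfloor\prod_{j=0}^{t-1}\frac{k-j}{N-j}.
\end{align*}
\end{lemma}

\begin{proof}
Let $M:=\lfloor N/t\rfloor$. Let $S$ consist of $t$ copies of each vertex of the $(M,\nu)$-simplex and $N-Mt$ copies of $(0,0)$. Let $Z$ be the number of vertices that a split leaves unseen. A given vertex is unseen for a fraction $q:=\prod_{j<t}(k-j)/(N-j)$ of the splits. Two given vertices are both unseen for a fraction $\prod_{j<2t}(k-j)_+/(N-j)\le q^2$. Therefore $\avg Z=\nu$ and $\avg(Z-\nu)^2\le\nu$. Each unseen vertex occurs $t$ times in $\Sout$, so Lemma~\ref{lem:simplex} and \eqref{eq:phi} give
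\begin{align*}
k\,\CV_k(S)\ge t\avg\phi(Z/\nu)\ge\frac t4\Big(1-\frac1\nu\Big).
\end{align*}
For $W$, use the points $(e_j,0)$ in place of the vertices. Then $kD^2=t$ whenever $Z\ge1$, and Chebyshev's inequality shows that $Z=0$ for at most a fraction $1/\nu$ of the splits. When $t=1$, we have $Z=k=\nu$ for every split, which gives the first two bounds.
\end{proof}

\noindent The construction for $W$ is the coupon collector example mentioned in the introduction. Together with Theorem~\ref{thm:upper}, the lemma settles the case of large out-samples.

\begin{theorem}\label{thm:large}
Let $n\to\infty$, and suppose that $k=k(n)$ satisfies $\liminf\log k/\log n\ge1$. Then
\begin{align*}
V(n,k)\sim\frac{\log n}{4k\log(1+n/k)},\qquad W(n,k)\sim\frac{\log n}{k\log(1+n/k)}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}. The assumption on $k$ gives $\theta=o(\log n)$. Fix $\eps\in(0,1)$ and let $t:=\lfloor(1-\eps)\log n/\theta\rfloor$, so that $t\sim(1-\eps)\log n/\theta$. By Lemma~\ref{lem:lower}, it suffices to check that $t\le k$ and $\nu\to\infty$.

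Since $\theta\ge1-p=n/N$, we have $N/t\ge n/\log n$ and
\begin{align*}
\frac tk\le\frac{N\log n}{nk}\le\frac{2\log n}{\min(n,k)}\to0.
\end{align*}
Using $\log(1+\alpha x)\le\alpha\log(1+x)$ for $\alpha\ge1$ and $x\ge0$, we get
\begin{align*}
\sum_{j<t}\log\frac{N-j}{k-j}\le t\log\Big(1+\frac n{k-t}\Big)\le\frac k{k-t}\,t\theta\le(1-\eps+o(1))\log n.
\end{align*}
Thus $\nu\ge\lfloor n/\log n\rfloor\,n^{-1+\eps-o(1)}\to\infty$.
\end{proof}

\begin{remark}\label{rem:distinct}
The values of $V$ and $W$ do not change if the inputs are required to be linearly independent. Replace $(u_i,y_i)$ by $(1+\eta)^{-1/2}(u_i+\sqrt\eta\,w_i,\,y_i)$, where the $w_i$ are orthonormal and orthogonal to all inputs. The data set stays normalized. Up to scaling, its Gram matrix is increased by $\eta I$. The in-sample label vector and the columns of the in-out block of the Gram matrix lie in the range of its in-sample block. Hence the predictions, and the Schur complement whose norm is $kD^2$, tend to their original values as $\eta\to0$.
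\end{remark}

\paragraph{Independent samples.} The same simplex shows that the leading term of Corollary~\ref{cor:upper} is exact.

\begin{corollary}\label{cor:lower}
With the supremum taken over normalized distributions,
\begin{align*}
\frac{\log n-2\log\log n-O(1)}{4n}\le\sup_\mu r_n(\mu)\le\frac{\log n+O(1)}{4n}.
\end{align*}
\end{corollary}

\begin{proof}
Let $M:=\lceil n/(\log n-2\log\log n)\rceil$ and $\nu:=M(1-1/M)^n$. Then $n/M=\log n-2\log\log n-o(1)$ and $\nu\sim\log n$. Let $\mu$ be uniform on the vertices of the $(M,\nu)$-simplex. The number $Z$ of vertices unseen after $n$ draws has mean $\nu$. Its variance is at most $\nu$, because $(1-2/M)^n\le(1-1/M)^{2n}$. By Lemma~\ref{lem:simplex} and \eqref{eq:phi},
\begin{align*}
r_n(\mu)\ge\frac1M\Ex\phi(Z/\nu)\ge\frac1{4M}\Big(1-\frac1\nu\Big),
\end{align*}
which is the lower bound.
\end{proof}

\section{A variational principle for small out-samples}\label{sec:small}

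When $k=n^\alpha$ with $0<\alpha<1$, Theorem~\ref{thm:upper} bounds $4kV(n,k)$ by $1/(1-\alpha)+o(1)$. If $1/(1-\alpha)$ is not an integer, Lemma~\ref{lem:lower} achieves only its integer part, because a point cannot be repeated a fractional number of times. One might expect partially correlated inputs to fill the gap. We show that they cannot.

The first step replaces the Gram matrix, whose norm can be as large as $N$, by a matrix of bounded norm. For a normalized data set and $\lambda>0$, define
\begin{align*}
G:=I+\Sigma/\lambda,\qquad v_i:=G^{-1/2}u_i,\qquad \tilde f:=G^{-1/2}f,\qquad K:=(\ip{v_i}{v_j})_{i,j=1}^N.
\end{align*}
Then $\|\tilde f\|\le1$, $|K_{ij}|\le1$, and $\|K\|=\|\Sigma G^{-1}\|\le\lambda$. We write $K_{JJ'}$ for the submatrix with rows in $J$ and columns in $J'$.

\begin{lemma}\label{lem:reg}
Let $\kappa_J:=\|K_{JJ}\|$ and $\eta_J:=(\sum_{i\in J}\ip{v_i}{\tilde f}^2)^{1/2}$. Then $\avg\eta_J^2\le p\lambda$, and every split satisfies
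\begin{align*}
\big(1-\sqrt{\kappa_J/\lambda}\big)\sqrt{kD^2(\Sin,\Sout)}&\le\sqrt{\kappa_J},\\
\big(1-\sqrt{\kappa_J/\lambda}\big)\sqrt{kL(\Sout,\hat f_{\Sin})}&\le\tfrac12\sqrt{\kappa_J}+\eta_J.
\end{align*}
\end{lemma}

\begin{proof}
First, $\avg\eta_J^2=p\sum_i\ip{v_i}{\tilde f}^2\le p\lambda$. For $g\in\ran Q_J$, put $\tilde g:=G^{1/2}g$ and $s:=\ip g{\Sigma g}^{1/2}$. Then
\begin{align*}
s^2=\sum_{i\in J}\ip{v_i}{\tilde g}^2,\qquad\|\tilde g\|^2=\|g\|^2+s^2/\lambda.
\end{align*}
If $\|g\|\le1$, it follows that $s\le\sqrt{\kappa_J}\,\|\tilde g\|\le\sqrt{\kappa_J}\,(1+s/\sqrt\lambda)$. Taking the $g$ that maximizes $s$ proves the bound on $D$.

Now let $g=Q_Jf$ and $x=\|g\|^2$. Since $\ip{\tilde g}{\tilde f}=\ip gf=x$,
\begin{align*}
\|\tilde g-x\tilde f\|^2\le x+\frac{s^2}\lambda-2x^2+x^2\le\frac14+\frac{s^2}\lambda.
\end{align*}
Writing $\tilde g=(\tilde g-x\tilde f)+x\tilde f$ and using the triangle inequality in $\Reals^J$, we get $s\le\sqrt{\kappa_J}\,(\frac12+s/\sqrt\lambda)+\eta_J$. This is the bound on $L$.
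\end{proof}

The second step shows that the norm of a typical small submatrix of $K$ comes from clusters of strongly correlated points, and that these clusters have at most $t$ elements. We use the matrix Chernoff bound \citep[Theorem~5.1.1]{Tropp15}: if $Y$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\beta$, then $\Ex\|Y\|\le((e^\theta-1)\|\Ex Y\|+\beta\log N)/\theta$. Since $e^\theta=1/p$, any fixed positive semidefinite $N\times N$ matrices $B_1,\dots,B_N$ satisfy
\begin{align}\label{eq:chernoff}
\Ex_p\Big\|\sum_{i\in J}B_i\Big\|\le\frac1\theta\Big\|\sum_{i=1}^NB_i\Big\|+\frac{\log N}\theta\max_i\|B_i\|.
\end{align}

\begin{lemma}\label{lem:sub}
Fix an integer $t\ge1$ and numbers $\lambda,\eps>0$. Let $N\to\infty$ with $Np^{t+1}\to0$. Then the fraction of sets $J$ of size $k$ with $\|K_{JJ}\|>t+\eps$ tends to zero, uniformly over symmetric $N\times N$ matrices $K$ with $|K_{ij}|\le1$ and $\|K\|\le\lambda$.
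\end{lemma}

\begin{proof}
For large $N$ we have $\log N\le(t+1)\theta$; in particular, $\theta\to\infty$. Fix $\alpha\in(0,1)$, and join distinct indices $i,j$ by an edge if $|K_{ij}|>\alpha$. Each row of $K$ has Euclidean norm at most $\lambda$, so this graph has degrees at most $\Delta:=\lambda^2/\alpha^2$. Write $K=K'+A$, where $K'$ keeps the diagonal entries and the entries on edges. Then $A$ has zero diagonal and $|A_{ij}|\le\alpha$. Bounding $\|K'\|$ by its largest absolute row sum gives $\|A\|\le C:=\lambda+1+\Delta$.

A connected set can be built from one vertex by adding one neighbor at a time, so there are at most $N\,t!\,\Delta^t$ connected sets of size $t+1$. Each is contained in at most a fraction $p^{t+1}$ of the sets $J$. Thus, for all but a fraction $o(1)$ of them, every component of the graph induced on $J$ has at most $t$ vertices. In that case $K'_{JJ}$ is block diagonal with blocks of size at most $t$, and $\|K'_{JJ}\|\le t$.

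It remains to bound $A_{JJ}$. Let $J$ and $J'$ be independent sets with binomial weights. Since $A$ has zero diagonal, it is the mean of $4\,\Pi A(I-\Pi)$ over all $2^N$ coordinate projections $\Pi$. For a fixed $\Pi$, the parts of $J$ inside and outside the support of $\Pi$ are independent. Hence $\Ex_p\|A_{JJ}\|\le4\,\Ex_p\|A_{JJ'}\|$.

Let $c_j$ be the $j$th column of $A$ with its entries outside $J$ set to zero. Then $\|A_{JJ'}\|^2=\|\sum_{j\in J'}c_jc_j^\trn\|$ and $\|\sum_{j=1}^Nc_jc_j^\trn\|\le C^2$. Applying \eqref{eq:chernoff} to $J'$ gives
\begin{align*}
\Ex_p\|A_{JJ'}\|^2\le\frac{C^2}\theta+(t+1)\,\Ex_p\max_j\|c_j\|^2.
\end{align*}
Next, $\max_j\|c_j\|^2=\|\sum_{i\in J}B_i\|$ for $B_i:={\rm diag}(A_{i1}^2,\dots,A_{iN}^2)$. A second application of \eqref{eq:chernoff} gives
\begin{align*}
\Ex_p\max_j\|c_j\|^2\le\frac{C^2}\theta+(t+1)\alpha^2.
\end{align*}
Combining these estimates with \eqref{eq:binomial}, we obtain $\avg\|A_{JJ}\|\le8(t+1)\alpha+o(1)$. By Markov's inequality, the fraction of sets with $\|K_{JJ}\|>t+\eps$ is at most $8(t+1)\alpha/\eps+o(1)$, uniformly in $K$. Since $\alpha$ was arbitrary, the lemma follows.
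\end{proof}

\noindent The treatment of $A$ by decoupling and two successive restrictions follows the random paving arguments of \citet{BT91} and \citet{Tropp08}. Removing the large entries first is what identifies the integer $t$. We can now complete the proof of \eqref{eq:summary}.

\begin{theorem}\label{thm:stairs}
Fix an integer $t\ge1$, and let $n\to\infty$ with $k=o(n^{1-1/(t+1)})$. If $t\ge2$, assume also that $k/n^{1-1/t}\to\infty$. Then
\begin{align*}
kV(n,k)\to\frac t4,\qquad kW(n,k)\to t.
\end{align*}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:lower}: they are explicit there for $t=1$, and for $t\ge2$ we have $\nu\sim k^t/(t\,n^{t-1})\to\infty$.

For the upper bounds, note that $Np^{t+1}=k^{t+1}/N^t\to0$. Fix $\eps>0$ and $\lambda>t+\eps$. Call a split \emph{good} if $\kappa_J\le t+\eps$ and $\eta_J\le\eps$. By Lemma~\ref{lem:sub} and the bound $\avg\eta_J^2\le p\lambda$, all but a fraction $o(1)$ of the splits are good, uniformly in $S$. On good splits, Lemma~\ref{lem:reg} gives
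\begin{align}\label{eq:good}
kD^2\le\frac{t+\eps}{\big(1-\sqrt{(t+\eps)/\lambda}\big)^2},\qquad
kL(\Sout,\hat f_{\Sin})\le\frac{\big(\frac12\sqrt{t+\eps}+\eps\big)^2}{\big(1-\sqrt{(t+\eps)/\lambda}\big)^2}.
\end{align}
On the other splits we use $kL\le kD^2\le t+1+(kD^2-t-1)_+$. Since $x_+\le e^{\theta x}/\theta$, Lemma~\ref{lem:trace} with $b=0$ yields
\begin{align*}
\avg(kD^2-t-1)_+\le\frac{2(n+1)p^{t+1}}\theta\to0.
\end{align*}
So the splits that are not good contribute $o(1)$ to both averages, and the right-hand sides of \eqref{eq:good} bound $\limsup kW(n,k)$ and $\limsup kV(n,k)$. Let $\lambda\to\infty$ and then $\eps\to0$.
\end{proof}

\noindent The upper bound used only that $k=o(n^{1-1/(t+1)})$. When $k\asymp n^{1-1/t}$ with $t\ge2$, it can be combined with Lemma~\ref{lem:lower} for $t-1$ to show that all limit points of $4kV(n,k)$ and $kW(n,k)$ lie in $[t-1,t]$.

\section{The cost of fitting the in-sample}\label{sec:fit}

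Ridge regression achieves $1/(n+1)$ for every $k$, while minimum-norm interpolation is worse by a factor of about $n/4$ when $k=1$ and about $\frac14\log n$ when $k=\infty$. We now show that this loss is caused by the requirement to fit the data. In this section, an algorithm is a measurable map from data sets to $\cF$, so its predictions are linear in the input. For $\gamma\in[0,1)$, we call $\cA$ \emph{$\gamma$-fitting} if
\begin{align*}
L(S,\cA(S))\le\gamma^2L(S,0)\qquad\text{for every normalized }S.
\end{align*}
The $0$-fitting algorithms are the interpolating ones. When $\gamma$ is close to $1$, the condition asks only for a slight improvement on the zero model.

\begin{theorem}\label{thm:fit}
For all $n$ and $k$, every interpolating algorithm satisfies $\sup_S\CV_k(\cA,S)\ge V(n,k)$. For fixed $\gamma\in[0,1)$, as $n\to\infty$,
\begin{align*}
\inf_{\cA}\sup_S\CV_1(\cA,S)\to\frac{(1-\gamma)^2}4,\qquad
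\inf_{\cA}\sup_\mu\Ex L_\mu(\cA(S_n))\sim\frac{(1-\gamma)^2}4\cdot\frac{\log n}n.
\end{align*}
Here the infima are over $\gamma$-fitting algorithms, and the suprema are over normalized data sets of $n+1$ points and normalized distributions, respectively.
\end{theorem}

\begin{proof}
We first reduce to predictions in the span of the in-sample. Consider data with inputs in a subspace $\Reals^d\subset\cF$. For an orthogonal matrix $O$, let $OS$ be the result of applying $O$ to the inputs of $S$. This preserves normalization. Define $h_O\in\Reals^d$ by $\ip u{h_O}=\ip{Ou}{\cA(O\Sin)}$ for $u\in\Reals^d$. The errors of $\cA$ on the rotated data are then the errors of $h_O$ on the original data.

Let $P$ be the projection onto the span of the inputs of $\Sin$. Replacing $O$ by $O(2P-I)$ preserves Haar measure, leaves $O\Sin$ unchanged, and replaces $h_O$ by $(2P-I)h_O$. The midpoint of these two vectors is $Ph_O$. By convexity, every point $(u,y)$ therefore satisfies
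\begin{align}\label{eq:haar}
\int(y-\ip u{h_O})^2\,dO\ge\int(y-\ip u{Ph_O})^2\,dO.
\end{align}
If $\cA$ interpolates, then $Ph_O=\hat f_{\Sin}$. Averaging over splits gives $\int\CV_k(\cA,OS)\,dO\ge\CV_k(S)$, which proves the first claim.

Now let $\cA$ be $\gamma$-fitting, and let $\Sin$ consist of $n$ vertices of the $(M,\nu)$-simplex, with the $j$th vertex occurring $n_j$ times. Then $\sum_jn_j(\ip{a_j}{h_O}-y)^2\le\gamma^2ny^2$. By the Cauchy--Schwarz inequality, the quantity $\xi$ in Lemma~\ref{lem:simplex} satisfies
\begin{align*}
|\xi|\le\gamma\rho,\qquad\text{where }\ \rho^2:=\frac n{M^2}\sum_{j:\,n_j\ge1}\frac1{n_j}.
\end{align*}
If $Z$ vertices are unseen, then by \eqref{eq:haar} and Lemma~\ref{lem:simplex} their total squared error, averaged over $O$, is at least
\begin{align}\label{eq:fit}
\phi(Z/\nu)\,(1-\gamma\rho)_+^2.
\end{align}

For the leave-one-out error, list each vertex of the $(n+1,1)$-simplex once. Every split has $Z=\nu=1$ and $\rho\le1$, so \eqref{eq:fit} is at least $(1-\gamma)^2/4$.

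For independent samples, use the distribution in the proof of Corollary~\ref{cor:lower}. Each $n_j$ is binomial with parameters $n$ and $1/M$, so $\Ex\frac1{n_j+1}\le M/n$ and $\Ex\frac1{(n_j+1)(n_j+2)}\le M^2/n^2$. Since $\frac1x\le\frac1{x+1}+\frac3{(x+1)(x+2)}$ for $x\ge1$, we get $\Ex\rho^2\le1+3M/n=1+o(1)$. By \eqref{eq:phi}, \eqref{eq:fit}, and Jensen's inequality, the risk averaged over the rotations of this distribution is at least
\begin{align*}
\frac1{4M}\Big(\Ex(1-\gamma\rho)_+^2-\Ex(Z/\nu-1)^2\Big)\ge\frac1{4M}\Big((1-\gamma\Ex\rho)_+^2-\frac1\nu\Big)\ge\big((1-\gamma)^2-o(1)\big)\frac{\log n}{4n}.
\end{align*}

For the upper bounds, take $\cA(S):=(1-\gamma)\hat f_S+\gamma\cA_{\rm ridge}(S)$. It is $\gamma$-fitting, because $L(S,\cA(S))=\gamma^2L(S,\cA_{\rm ridge}(S))\le\gamma^2L(S,0)$. By \eqref{eq:ridge} and Minkowski's inequality,
\begin{align*}
\sqrt{\CV_1(\cA,S)}\le(1-\gamma)\sqrt{V(n,1)}+\frac\gamma{\sqrt{n+1}},\qquad
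\sqrt{\Ex L_\mu(\cA(S_n))}\le(1-\gamma)\sqrt{r_n(\mu)}+\frac\gamma{\sqrt{n+1}}.
\end{align*}
Theorem~\ref{thm:stairs} and Corollary~\ref{cor:upper} complete the proof.
\end{proof}

\noindent The reduction \eqref{eq:haar} is a standard invariance argument. \citet{RS26} likewise extend their obstruction from predictors in the training span to all linear predictors. Some restriction on the predictor is necessary, since an arbitrary function can be made to fit the in-sample by changing its values at $n$ points.

\section{The possible shapes of a learning curve}\label{sec:curves}

We return to the telescoping argument of \citet{LR23} and \citet{RR26}. The increments $\hat f_{S_{m+1}}-\hat f_{S_m}$ are mutually orthogonal, and the error of $\hat f_{S_m}$ on the next point is $\ip{u_{m+1}}{\hat f_{S_{m+1}}-\hat f_{S_m}}$. Hence every normalized $\mu$ satisfies
\begin{align}\label{eq:area}
\sum_{m=0}^\infty r_m(\mu)\le1.
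\end{align}
If the learning curve $m\mapsto r_m(\mu)$ were nonincreasing, this would imply $r_n(\mu)\le1/n$, so Corollary~\ref{cor:lower} shows that it need not be. In fact, a simplex can place nearly all of the area allowed by \eqref{eq:area} in one narrow peak. Superposing such peaks produces every possible shape.

\begin{theorem}\label{thm:curves}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous. There exist normalized distributions $\mu_1,\mu_2,\dots$ such that
\begin{align*}
n\,r_{\lfloor sn\rfloor}(\mu_n)\to\psi(s)\qquad\text{uniformly for $s$ in bounded sets}
\end{align*}
if and only if $\int_0^\infty\psi(s)\,ds\le1$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:area} and Fatou's lemma. For sufficiency, call $\psi$ \emph{attainable} if such distributions exist. By a diagonal argument, locally uniform limits of attainable functions are attainable.

We use two kinds of blocks. The first is a single unit vector with label $1$, to which we assign the profile $F(s)=e^{-s}$. The second is the $(\nu^2,\nu)$-simplex for an integer $\nu\ge2$, to which we assign the profile
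\begin{align*}
F_\nu(s):=(1+1/\nu)\,\Ex\phi(Z_s/\nu),\qquad Z_s\sim{\rm Binomial}(\nu^2,e^{-s}).
\end{align*}
Take finitely many blocks with profiles $F^{(j)}$, rates $b_j>0$, and weights $w_j\ge0$ with $\sum_jw_j\le1$. Place the blocks in mutually orthogonal subspaces, and multiply the labels of block $j$ by $\sqrt{w_j}$. For large $n$, let $\mu_n$ give mass $b_j/n$ to each point of block $j$ and the remaining mass to $(0,0)$. This distribution is normalized, and minimum-norm interpolation acts on each block separately. Any $l$ given points of block $j$ are all unseen after $\lfloor sn\rfloor$ draws with probability $(1-lb_j/n)^{\lfloor sn\rfloor}$, which tends to $e^{-lb_js}$ locally uniformly in $s$. By inclusion--exclusion, the distribution of the number of unseen points converges to the corresponding binomial distribution. Lemma~\ref{lem:simplex} now shows that
\begin{align}\label{eq:mixture}
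s\mapsto\sum_jw_jb_jF^{(j)}(b_js)\quad\text{is attainable.}
\end{align}

Next, put $\sigma:=\log\nu$ and $\chi_\nu(x):=\sigma F_\nu(\sigma x)$. We have $\phi(z/\nu)\le\min\{z/\nu,\,\nu/(1+z)\}$, $\Ex Z_{\sigma x}=\nu^{2-x}$, and $\Ex(1+Z_{\sigma x})^{-1}\le\nu^{x-2}$. Therefore
\begin{align}\label{eq:peak}
\chi_\nu(x)\le2\sigma e^{-\sigma|x-1|}.
\end{align}
The beta integral $\int_0^\infty\binom Mze^{-zs}(1-e^{-s})^{M-z}\,ds=1/z$ gives
\begin{align*}
\int_0^\infty\chi_\nu(x)\,dx=\Big(1+\frac1\nu\Big)\sum_{z=1}^{\nu^2}\frac\nu{(\nu+z)^2}\to1\qquad\text{as }\nu\to\infty.
\end{align*}
So the measures $\chi_\nu(x)\,dx$ converge weakly to the unit mass at $x=1$.

Let $h\ge0$ be continuous with support in $[v_0,v_1]\subset(0,\infty)$, and define
\begin{align}\label{eq:smooth}
h_\nu(s):=\int_{v_0}^{v_1}h(v)\,v^{-1}\chi_\nu(s/v)\,dv.
\end{align}
We claim that $h_\nu\to h$ uniformly on bounded sets. For $s\le v_0/2$, we have $h(s)=0$, while \eqref{eq:peak} gives $h_\nu(s)\le2\sigma e^{-\sigma/2}v_0^{-1}\int h$. For $s\ge v_0/2$, a change of variables gives $h_\nu(s)=\int_0^\infty x^{-1}h(s/x)\chi_\nu(x)\,dx$. The function $x^{-1}h(s/x)$ is jointly continuous and is bounded by $2(v_1/v_0)\max h$ in this range, so the claim follows from the weak convergence above.

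For fixed $\nu$, partition $[v_0,v_1]$ into short intervals. This approximates \eqref{eq:smooth} locally uniformly by sums of the form \eqref{eq:mixture}, with rates of the form $\sigma/v$ and total weight $\int h$. Adding one block of the first kind, we conclude that
\begin{align}\label{eq:attain}
s\mapsto wb\,e^{-bs}+h(s)\quad\text{is attainable whenever }\ b>0,\ w\ge0,\ w+\textstyle\int h\le1.
\end{align}

Finally, let $\int\psi\le1$. By passing to locally uniform limits, we may assume that $\psi$ has bounded support and $\int\psi<1$. Given $\eps>0$, choose $b$ so large that $w:=\psi(0)/b\le1-\int\psi$ and $\psi(s)-\psi(0)e^{-bs}\ge-\eps$ for all $s$. The function $h(s):=(\psi(s)-\psi(0)e^{-bs}-\eps)_+$ is continuous, has compact support in $(0,\infty)$, and is at most $\psi$. With these choices, the function in \eqref{eq:attain} is attainable and is within $\eps$ of $\psi$ everywhere. Hence $\psi$ is attainable.
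\end{proof}

The theorem tells us exactly what is gained by taking a minimum over sample sizes. Fix $\alpha\in(0,1]$, and choose $\psi$ of area at most one that equals $(1-\eps)/\alpha$ on $[1-\alpha,1]$. Letting $\eps\to0$ and using \eqref{eq:area} for the upper bound, we obtain
\begin{align*}
\sup_\mu\ \min_{(1-\alpha)n\le m\le n}r_m(\mu)\sim\frac1{\alpha n}.
\end{align*}
For $\alpha=1$, this shows that the constant in Corollary~1 of \citet{RR26} is asymptotically optimal. As $\alpha\to0$, it shows that a bound of order $1/n$ is impossible if $m$ is restricted to the last $o(n)$ sample sizes.

The rate $1/n$ can also fail for a single distribution. Place simplices in orthogonal subspaces, give the $j$th one total mass $2^{-j}$, and multiply its labels by $2^{-j/2}$, for $j=1,2,\dots$. Let it have $\lceil2^{1-j}n_j/\log n_j\rceil$ equally likely vertices, and let its parameter $\nu$ be the expected number of them that are unseen after $n_j$ draws. As $n_j\to\infty$, we have $\nu=n_j^{1/2-o(1)}$, so the calculation in Corollary~\ref{cor:lower} gives $r_{n_j}(\mu)\ge2^{-j}\log n_j/(9n_j)$ once $n_j$ is large enough. The $n_j$ may grow as fast as we please. Consequently, for every sequence $\eps_n\to0$ there is one normalized distribution with $r_n(\mu)\ge\eps_n\log n/n$ for infinitely many $n$.

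\end{document}
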